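\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,paralist,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|#1|_{\mathbb T}}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Near-Optimal Lower Bounds for Simulating Graph Algorithms\\ with Looped Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Looped transformers whose attention heads are multiplied by the adjacency matrix can simulate classical graph algorithms with constant width. We ask whether global attention lets them reach the same outputs in far fewer iterations than there are nodes, and we prove that it does not. If such a network decides directed reachability on all unweighted graphs with $n$ nodes, then the product of its iterations, heads, width and precision is at least $n/\mathrm{polylog}\,n$. Up to the logarithmic factors, this is the cost of reading the whole adjacency matrix. The same bound holds for Breadth-First Search, Depth-First Search, shortest paths, strongly connected components, bipartite perfect matching, and a single layer of max aggregation. It applies to every deterministic model that accesses the graph through matrix-vector products, however powerful its other operations are. The proof rests on a rounding theorem for integer lattices, and it uses the recent resolution of Bost's tensor product conjecture.
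\end{abstract}

\section{Introduction}

Neural algorithmic reasoning studies networks that carry out classical algorithms, usually by applying one learned block many times \cite{vel20,clrs}. On graphs, a common block combines two operations. A graph convolution sums features along the edges, and global attention lets all nodes exchange information. Back de Luca and Fountoulakis \cite{bf24} proved that a looped block of this kind, with constant width, simulates Dijkstra's algorithm, Breadth-First Search (BFS), Depth-First Search (DFS), and Kosaraju's algorithm for strongly connected components (SCC).

In this work, we focus on the cost of such simulations. The constructions in \cite{bf24} take about $n^2$ iterations on graphs with $n$ nodes, and plain message passing decides reachability in $n$. One would hope that global attention does much better. For undirected connectivity, polylogarithmically many randomized graph convolutions suffice when they are combined with global computation \cite{auza}. We show that no comparable saving is possible for exact solutions of the four tasks above, whichever algorithm the network implements.

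\medskip
\textbf{Our contributions:}
\begin{compactenum}
\item We prove that deterministic algorithms need $n/\mathrm{polylog}\,n$ adaptive products of binary vectors with the adjacency matrix and its transpose to decide reachability in unweighted directed graphs. This is optimal up to logarithmic factors.
\item We deduce a near-linear lower bound on iterations $\times$ heads $\times$ width $\times$ precision for BFS, DFS, shortest paths, SCC and bipartite perfect matching. It needs no complexity assumption and allows the weights to depend on $n$.
\item We show that replacing one layer of max aggregation by sum aggregation has the same near-linear cost, even with node identifiers and unlimited global computation.
\end{compactenum}

\section{Related work}

\textbf{Empirical:} Veli\v{c}kovi\'c et al.\ \cite{vel20} report that max aggregation outperforms sum and mean aggregation when networks learn to execute graph algorithms. Our results give a representational reason to prefer it.

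\textbf{Theoretical:} Three types of results are close to ours. The first type is constructive. Besides \cite{bf24}, Merrill and Sabharwal \cite{ms25} decide reachability in $O(\log n)$ iterations, using $n^2$ input tokens and $n^3$ padding tokens. We study the setting in which the graph is kept outside the tokens.

The second type is impossibility results for networks. The bounds of Loukas \cite{loukas} rely on bottlenecks in local message passing, which global attention removes. The bounds of Sanford et al.\ \cite{sanford} for connectivity with deep transformers are logarithmic and conditional. Yehudai et al.\ \cite{yehudai} obtain a linear bound for detecting 2-cycles from two-party communication. That method does not give our theorem. Two players can decide reachability with $O(n\log n)$ bits by announcing nodes as they are reached, and simulating one matrix-vector product already costs that much. Rosenbluth et al.\ \cite{rosenbluth} separate sum from max aggregation for a fixed local network that must work at all sizes. Our separation is quantitative and holds at each large size.

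The third type concerns matrix-vector queries, and it is the closest. Sun et al.\ \cite{sun} prove $\Omega(n/\log n)$ bounds for triangle detection, and for connectivity when a bipartite adjacency matrix can be multiplied on one side only. Auza and Lee \cite{auza} observe that one product on the other side solves the latter instances, and they find spanning forests with $O(\log^4 n)$ randomized queries. We know of no earlier near-linear bound for unweighted reachability in this model. Such a bound must use the linearity of the queries, since $n^{1/2+o(1)}$ passes suffice for randomized semi-streaming algorithms \cite{jls,ajjst}.

Our proof draws on several earlier ideas. Kuperberg, Lovett and Peled \cite{klp} find binary solutions of linear systems by Fourier analysis when there are polynomially more variables than equations. We can afford only a polylogarithmic ratio. Rounding one binary digit at a time follows \cite{lsv}, our use of random bases is modeled on matroid sampling \cite{karger}, and our chaining argument follows \cite{rv}. Gribelyuk et al.\ \cite{gribelyuk} use kernel lattices and discrete Gaussians to prove lower bounds for integer sketches.

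\section{Preliminaries}

A graph on the nodes $[n]=\{1,\dots,n\}$ is given by its adjacency matrix $A$. For unweighted graphs, $A_{ij}=1$ if there is an edge from $i$ to $j$, and $A_{ij}=0$ otherwise.

\begin{definition}[Solving a task]
A looped network starts from a feature matrix $X$, which may contain arbitrary positional encodings and mark special nodes, but does not depend on the edges. It \emph{solves} a task in $T$ iterations if, on every graph with $n$ nodes, it stops within $T$ iterations and a fixed decoder obtains a correct output from the final $X$.
\end{definition}

A network that simulates an algorithm step by step, as in \cite{bf24}, solves the corresponding task. Our lower bounds therefore apply to simulation.

\begin{definition}[Query]
A \emph{query} to $A$ is a vector $x\in\{0,1\}^n$, and its answer is the pair $(Ax,A^\top x)$. A query algorithm is deterministic, chooses each query after seeing the earlier answers, and has unlimited time and memory.
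\end{definition}

\section{The Architecture}

We use the looped transformer of \cite{bf24}. Its block acts on a matrix $X$ with $d$ columns, and $d$ is called the width. The block consists of standard attention heads, multilayer perceptrons, residual connections, and \emph{graph heads}
\begin{equation}\label{eq:head}
\psi(X,\tilde A)=\tilde A\,Y,\qquad Y=\sigma\big(XW_QW_K^\top X^\top\big)XW_V .
\end{equation}
Here $\tilde A$ is $A$ or $A^\top$ padded with zeros, and $\sigma$ is hardmax or softmax. We write $H$ for the total number of graph heads in the block.

\begin{definition}[Precision]
The network has \emph{precision} $p$ if every column of every matrix $Y$ in \eqref{eq:head}, possibly after rounding, is a real multiple of an integer vector with entries of absolute value less than $2^p$. The product $\tilde AY$ is exact and may be rounded afterwards. All other arithmetic is unrestricted.
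\end{definition}

\begin{lemma}\label{lem:reduction}
A network that solves a task in $T$ iterations yields a query algorithm for it with at most $2THdp$ queries.
\end{lemma}
\begin{proof}
The network multiplies $A$ or $A^\top$ by at most $THd$ vectors. Binary expansion of the positive and negative parts writes each of them as a linear combination of $2p$ binary vectors. No other operation sees the edges.
\end{proof}

\subsection{Discussion on the attention head in \eqref{eq:head}}

Lemma~\ref{lem:reduction} does not use the way $Y$ is computed. It holds for any deterministic architecture that sees the edges only through sums of node features. This includes mean aggregation and degree-normalized convolutions, since one further query gives all degrees. It also allows virtual nodes, scratch tokens and untied layers. Some bound on precision is necessary, because the product with $(1,2,4,\dots,2^{n-1})$ reveals an unweighted graph.

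\section{Adversary Details}

\subsection{Input matrix}

All our bounds come from the \emph{diagonal problem}: given a lower triangular matrix $A\in\{0,1\}^{n\times n}$, decide whether every diagonal entry is $1$. In the associated graph, the diagonal entries are the steps of a path, and the other entries are edges that point backwards. Backward edges do not help to reach the end of the path, but they contribute to every sum that the network computes.

\subsection{An example with entries in $\{0,1,2\}$}\label{sec:example}

The problem is easy to analyze if entries equal to $2$ are allowed. Answer $k$ queries according to the all-ones lower triangular matrix $A$. By the pigeonhole principle, any set of more than $k\log_2(n+1)$ indices supports a nonzero $\{0,\pm1\}$-vector orthogonal to all queries. If $2k\log_2(n+1)<n$, some index $i$ is therefore both the first nonzero position of such a vector $u$ and the last nonzero position of such a vector $v$. Choose signs so that $u_i=v_i=1$. Then $A-uv^\top$ is lower triangular, gives the same answers, and has a zero on its diagonal.

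This strategy says nothing about unweighted graphs. Among binary triangular matrices, the all-ones matrix is identified by its row sums. An adversary must give answers that stay consistent with a \emph{binary} matrix while leaving room for a change such as $uv^\top$. After $k$ queries it faces about $2kn$ adaptively chosen equations in about $n^2/2$ binary unknowns, with $k$ almost as large as $n$.

\section{Theoretical analysis}

\subsection{The diagonal problem}

\begin{theorem}\label{thm:diag}
For all sufficiently large $n$, every query algorithm for the diagonal problem makes more than $n/(\ln n)^{34}$ queries on some input.
\end{theorem}

\emph{Proof Overview:} After $t$ queries, the adversary keeps a lattice $\Lambda_t$ of strictly lower triangular integer matrices that no query has detected. It is a sum of tensor products of \emph{spread} lattices in $\Z^n$. In a spread lattice, a small random set of coordinates can compensate for a change in any other coordinate. Every set of $k\,\mathrm{polylog}\,n$ indices supports such a lattice orthogonal to $k$ given queries (Lemma~\ref{lem:spread}). Bost's conjecture, proved by Chen and Yuan \cite{cy}, transfers the compensation property from vectors to matrices.

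The main step is a rounding theorem (Theorem~\ref{thm:round}). If the affine span of a coset of $\Lambda_t$ passes through the middle of the cube, then the coset contains binary points, and one can be sampled with subgaussian error. Before each answer, the adversary resamples its matrix in this way. The center of the coset then moves like a martingale with small total variance in each free entry, so rounding remains possible. At the end, we subtract a rank-one matrix as in Section~\ref{sec:example} and round once more. The complete proof is in Appendix~\ref{sec:proofs}.

\subsection{Results on simulation of graph algorithms}

\begin{theorem}\label{thm:graphs}
Let $n$ be even. Each task below requires $\Omega(n/\log^{34}n)$ queries on graphs with $n$ nodes. Consequently, every looped transformer that solves it satisfies
\[
T\cdot H\cdot d\cdot p=\Omega\big(n/\log^{34}n\big).
\]
\begin{compactenum}[(i)]
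\item On unweighted directed graphs: deciding $s$--$t$ reachability or strong connectivity. Hence also computing SCCs, or any BFS, DFS or shortest-path tree from $s$.
\item On unweighted undirected bipartite graphs: deciding whether there is a perfect matching, or computing for each node the largest index among its neighbors.
\item On connected unweighted undirected graphs: computing the BFS tree or the DFS tree obtained by scanning neighbors in index order.
\item On undirected graphs with weights in $[n]$: computing all distances from $s$.
\end{compactenum}
\end{theorem}

\emph{Proof Overview:} In each case, we place the triangular matrix as a block of an otherwise fixed adjacency matrix, so that the output decides the diagonal problem. The second task in (ii) is a single layer of max aggregation with one feature of $O(\log n)$ bits.

\begin{remark}[Tightness]
Vectors with entries $1,2,\dots,2^{p-1}$ read $p$ columns of an unweighted adjacency matrix at once. If the remaining computation is unrestricted, $\lceil n/p\rceil$ products therefore solve every task on unweighted graphs. For reachability, the bound is also attained within the architecture, with $H=p=1$, $d=O(1)$ and $T=n$. Use positional encodings to make the attention matrix the identity, as in \cite{bf24}, and let a column $r$ start as the indicator of $s$. The graph head adds $A^\top r$ to $r$, and the perceptron then subtracts $\max\{r-1,0\}$. Thus, for a block of constant size and polylogarithmic precision, the optimal number of iterations for reachability is $n$ up to logarithmic factors.
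\end{remark}

\section{Limitations of the Lower Bound}

The theorems concern deterministic networks that are correct on every graph, as exact simulation requires. They do not cover randomized networks with bounded error, or accuracy on a distribution of graphs. They also do not cover max aggregation, attention masked by the edges, or encodings precomputed from the graph. Precision measures dynamic range, so a floating-point format is charged for the range of its exponents. Finally, the bound is asymptotic, and we have not optimized the exponent $34$.

\section{Conclusion and Future Work}

Multiplying attention by the adjacency matrix makes constant width possible. We have shown that, for the basic graph searches, it also forces a cost close to that of reading every entry of the matrix, and that global attention cannot remove this cost. Two questions remain. The first is whether Theorem~\ref{thm:diag} holds for randomized algorithms. The second is the query complexity of exact distances in unweighted undirected graphs, where our backward edges would become shortcuts.

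\appendix
\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Preparations for the proofs}

Throughout, $n$ is sufficiently large, all index sets have at most $n^2$ elements, and
\[
\ell=\ln n,\qquad K=\lceil \ell^{14}\rceil,\qquad \delta=1/K .
\]
A \emph{$\rho$-sample} of a set keeps each element independently with probability $\rho$. We write $B+f$ for $B\cup\{f\}$, $v_B$ for the restriction of $v$ to $B$, and $\|\cdot\|$ for the Euclidean norm. For a lattice $L\subseteq\Z^I$, we let $L_B=L\cap\Z^B$, and $\supp L$ is the set of coordinates that do not vanish on all of $L$.

Lattices need not have full rank, and the dual $L^*$ is taken inside $\spn L$. For a sublattice $M\subseteq L$, the quotient $L/M$ is the orthogonal projection of $L$ onto $M^\perp$. Its dual is $L^*\cap M^\perp$. Put $\rd(L)=\det(L)^{1/\operatorname{rank}L}$ and
\[
\kappa(L)=\max_{L/M\neq0}\rd(L/M)=\Big(\min_{0\ne W\subseteq L^*}\rd(W)\Big)^{-1},\qquad \kappa(0)=0 .
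\]
In particular, nonzero vectors of $L^*$ have length at least $1/\kappa(L)$. The next facts are standard in the theory of slopes \cite{grayson}.

\begin{lemma}\label{lem:kappa}
\begin{compactenum}[(a)]
\item If a linear map $\varphi$ has norm at most $c$ on $\spn L$ and $\varphi(L)$ is a lattice, then $\kappa(\varphi(L))\le c\,\kappa(L)$.
\item For every sublattice $M\subseteq L$, we have $\kappa(L)\le\max\{\kappa(M),\kappa(L/M)\}$.
\item Sublattices of a common lattice satisfy $\kappa(L+L')\le\max\{\kappa(L),\kappa(L')\}$. If $L$ is generated by $M$ and vectors within distance $c$ of $\spn M$, then $\kappa(L)\le\max\{\kappa(M),c\}$.
\item Every $L\neq0$ has a sublattice $M\neq0$ with $\kappa(M)\le\rd(L)$.
\end{compactenum}
\end{lemma}
\begin{proof}
(a) Each quotient of $\varphi(L)$ is the bijective image of a quotient of $L$ under a map of norm at most $c$. (b) For $W\subseteq L^*$, the projection $W'$ of $W$ onto $\spn M$ lies in $M^*$, and $\det W\ge\det(W\cap M^\perp)\det W'$. (c) The quotient $(L+L')/L$ is a projection of $L'$, so (a) and (b) give the first claim. For the second, $L/M$ is a sum of rank-one lattices of determinant at most $c$. (d) A sublattice $M$ minimizing $\rd$ has $\kappa(M)=\rd(M)$.
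\end{proof}

We use five external results.

\textbf{Bost's conjecture \cite{cy}.} A lattice is semistable if $\kappa(L)=\rd(L)$. The theorem of Chen and Yuan, over $\mathbb Q$, states that tensor products of semistable lattices are semistable. Every lattice has a filtration whose successive quotients are semistable with $\rd$ at most $\kappa(L)$ \cite{grayson}. Tensoring two such filtrations and applying Lemma~\ref{lem:kappa}(b) gives
\begin{equation}\label{eq:bost}
\kappa(L\otimes L')\le\kappa(L)\,\kappa(L').
\end{equation}

\textbf{Reverse Minkowski theorem \cite{rs}.} If all sublattices of a lattice $W$ of rank $r$ have determinant at least $1$, then $\sum_{w\in W\setminus0}e^{-\pi t^2\|w\|^2}\le1/2$ for $t=10(\log r+2)$. Suppose that $\kappa(L)\le16$. Applying this to $16L^*$, and using $\sum x_i^a\le(\sum x_i)^a$ for $a\ge1$, gives
\begin{equation}\label{eq:rm}
\#\{w\in L^*:\|w\|^2\le\tau\}\le2e^{O(\ell^2\tau)},\qquad
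\sum_{w\in L^*\setminus0}e^{-\pi\ell^4\|w\|^2}\le n^{-10}.
\end{equation}

\textbf{Dual Sudakov inequality \cite{ptj}.} Let $u_1,\dots,u_N$ have length $O(1)$. A subset of a Euclidean ball of radius $r$ whose points are pairwise more than $\eta$ apart in the seminorm $\max_f|\ip{u_f}{\cdot}|$ has size at most $2\exp(O(r^2\eta^{-2}\log 2N))$.

\textbf{Matrix Chernoff bound \cite{tropp}.} Let $V\subseteq\R^N$ be a subspace on which $\|v\|_\infty^2\le\epsilon\|v\|^2$, and let $R$ be a $\rho$-sample of $[N]$. Except with probability $2Ne^{-\rho/(8\epsilon)}$, all $v\in V$ satisfy $\frac\rho2\|v\|^2\le\|v_R\|^2\le2\rho\|v\|^2$.

\textbf{Pr\'ekopa--Leindler inequality \cite{prekopa}.} If nonnegative measurable functions on a Euclidean space satisfy $g(v)g(v')\le h(\frac{v-v'}2)^2$ for all $v,v'$, then $\int g\le\int h$. This is the usual statement applied to $g$ and its reflection.

\subsubsection{Bases}

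\begin{definition}
Let $c\ge1$. A set $B\subseteq I$ is a \emph{$c$-base} of $L\subseteq\Z^I$ if $\kappa(L_B)\le2c$ and, for every $f\in\supp L\setminus B$, there is $\lambda^f\in L_{B+f}$ with $\lambda^f_f=1$ and $\dist(\lambda^f,\spn L_B)\le c$.
\end{definition}

Elements of $B$ outside $\supp L$ play no role, and we discard them when convenient.

\begin{lemma}\label{lem:base}
Let $B$ be a $c$-base of $L$, and let $E=\supp L$.
\begin{compactenum}[(a)]
\item We have $L=L_B\oplus\bigoplus_{f\in E\setminus B}\Z\lambda^f$ and $\kappa(L)\le2c$. Supersets of $B$ are $c$-bases.
\item If $B\subseteq E$, every $y\in\R^B$ orthogonal to $L_B$ has a unique extension $\hat y\in\R^E$ orthogonal to $L$. It is linear in $y$, and $\|\hat y\|_\infty\le c\|y\|$.
\item A common $c$-base of several lattices is a $c$-base of their sum, and of every sublattice of $\Z^I$ that contains this sum with finite index.
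\item If $B\subseteq[n]$ is a $2$-base of $L,L'\subseteq\Z^n$, then the cross $C=(B\times[n])\cup([n]\times B)$ is an $8$-base of $L\otimes L'$.
\end{compactenum}
\end{lemma}
\begin{proof}
(a) Subtracting multiples of the $\lambda^f$ clears the coordinates outside $B$. The other claims follow from Lemma~\ref{lem:kappa}(c).

(b) By (a), the extension is given by $\hat y_f=-\ip{y}{\lambda^f}$ for $f\notin B$.

(c) Let the lattices be $L^a$. The part of their sum supported on $B$ is generated by the $L^a_B$ and the differences between vectors $\lambda^f$ belonging to different lattices and the same $f$. These differences lie within distance $2c$ of the span of the $L_B^a$, so Lemma~\ref{lem:kappa}(c) applies. Passing to a lattice with finite index over the sum preserves the support and the vectors $\lambda^f$. By Lemma~\ref{lem:kappa}(b), it also preserves the bound on $\kappa$.

(d) The matrix $\lambda^i\otimes\lambda'^j$ has exactly one nonzero entry outside $C$, a $1$ at $(i,j)$. By (a), it follows that $(L\otimes L')_C=L_B\otimes L'+L\otimes L'_B$. This lattice has $\kappa\le16$ by \eqref{eq:bost}. Modulo its span, we may replace both factors of $\lambda^i\otimes\lambda'^j$ by their components orthogonal to $L_B$ and $L'_B$. The result has length at most $4$.
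\end{proof}

\subsection{Spread lattices orthogonal to the queries}

We call $L\subseteq\Z^n$ \emph{$\beta$-spread} if a $\delta$-sample of $[n]$ is a $2$-base of $L$ with probability at least $1-\beta$.

\begin{lemma}\label{lem:spread}
Let $k\geq1$, let $x_1,\dots,x_k\in\{0,1\}^n$, and let $S\subseteq[n]$ have size at least $2k\ell^5K^2$. Then some nonzero $n^{-6}$-spread lattice $L\subseteq\Z^S$ is orthogonal to $x_1,\dots,x_k$.
\end{lemma}
\begin{proof}
Put $\alpha=\delta/\ell^2$ and $b=k\ell/\alpha$, so that $\alpha|S|/2\ge b$. Let $\mathcal K$ be the lattice of integer vectors orthogonal to all $x_j$. For $R\subseteq S$, let $U(R)$ be the largest sublattice of $\mathcal K_R$ with $\kappa\le e^\alpha$. It exists by Lemma~\ref{lem:kappa}(c), and it is increasing in $R$.

The determinant of $\mathcal K_R$ equals that of the lattice of integer points in its orthogonal complement in $\R^R$. By Hadamard's inequality, this is at most $n^{k/2}$. If $|R|\ge b$, the rank of $\mathcal K_R$ is at least $b-k\ge b/2$, so $U(R)\ne0$ by Lemma~\ref{lem:kappa}(d).

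\textbf{Choosing the support.} Say that $R$ \emph{explains} $f$ if $f\in\supp U(R+f)$. Start with $E=S$. While some $f\in E$ is explained by an $\alpha$-sample of $E$ with probability less than $1/2$, delete it.

Suppose that all elements are deleted, in the order $f_1,f_2,\dots$. Take an $\alpha$-sample $R$ of $S$, and let $R'$ consist of those $f_j\in R$ that are not explained by $R\cap\{f_{j+1},f_{j+2},\dots\}$. Then $\E|R'|\ge\alpha|S|/2\ge b$, so $U(R')\neq0$ for some outcome. The earliest element of its support is explained by the later ones, a contradiction.

Thus the final set $E$ is nonempty. From now on, $R,R_0,R_1$ are independent $\delta/2$-samples of $E$. Each can be coupled to contain $\lfloor\ell^2/2\rfloor$ independent $\alpha$-samples, so it explains a given $f\in E$ with probability at least $1-n^{-10}$.

\textbf{Choosing the lattice.} Choose a rational subspace $V\subseteq\R^E$ of maximum dimension that contains the restrictions of the $x_j$ and satisfies
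\begin{equation}\label{eq:maxV}
\Pr[\,U(R)\not\perp V\,]\le n^{-10}\dim V .
\end{equation}
The span of these restrictions is one candidate. Set $L=\Z^E\cap V^\perp$. Since $R+f$ is distributed as $R$ conditioned on $f\in R$, we have $\Pr[U(R+f)\not\subseteq L]\le2Kn^{-9}$. Hence, with probability at least $1-n^{-7}$, the lattices $U_f=U(R_0+f)$ satisfy
\[
U_f\subseteq L\quad\text{and}\quad f\in\supp U_f\qquad\text{for all }f\in E .
\]
In particular, $\supp L=E$. Fix such an $R_0$, and put $L'=\sum_fU_f$ and $V'=L'^\perp\subseteq\R^E$.

We claim that $R_0$ is a $2$-base of each $U_f$. This is immediate if $f\in R_0$. Otherwise, let $U^\circ=(U_f)_{R_0}$ and write $U_f=U^\circ\oplus\Z\lambda$ with $\lambda_f>0$. Then
\[
1\le\lambda_f\le\dist(\lambda,\spn U^\circ)=\det(U_f/U^\circ)\le e^\alpha<2 .
\]
So $\lambda_f=1$ and $\det U^\circ\le\det U_f$. A quotient $U^\circ/M$ of rank $r$ thus has determinant at most $\det(U_f/M)\le e^{\alpha(r+1)}$. This gives $\kappa(U^\circ)\le e^{2\alpha}$ and proves the claim. By Lemma~\ref{lem:base}(c), $R_0$ is a $2$-base of $L'$.

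The projection of the unit vector $e_f$ onto $\spn U_f$ is a nonzero vector of $U_f^*$, so it has length at least $e^{-\alpha}$. Therefore $\|v\|_\infty^2\le2\alpha\|v\|^2$ on $V'$. By the matrix Chernoff bound, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:chernoff}
\tfrac\delta4\|v\|^2\le\|v_R\|^2\le\delta\|v\|^2\qquad\text{for all }v\in V'.
\end{equation}

\textbf{Using maximality.} We show that $\kappa(L/L')\le2\sqrt\delta$. If not, Lemma~\ref{lem:kappa}(d) gives a nonzero lattice $M\subseteq L^*\cap V'$ with $\kappa(M)<1/(2\sqrt\delta)$. Suppose that $R$ satisfies \eqref{eq:chernoff} and $U(R)\subseteq L$. Projection onto $\spn U(R)$ maps $M$ into $U(R)^*$ and has norm at most $\sqrt\delta$ on $\spn M$. Its image has $\kappa<1/2$. Every nonzero sublattice of $U(R)^*$ has $\rd\ge e^{-\alpha}>1/2$, so the image is zero, that is, $M\perp U(R)$. The strictly larger rational space $V+\spn M$ then satisfies \eqref{eq:maxV}, a contradiction.

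\textbf{A random base.} Suppose that $R_1$ satisfies \eqref{eq:chernoff}, and let $B=R_0\cup R_1$. This is a $2$-base of $L'$, so $L=L_B+L'$. Every $y\in\R^B$ orthogonal to $L'_B$ extends to $\hat y\in V'$, and $\|\hat y\|\le2\delta^{-1/2}\|y\|$ by \eqref{eq:chernoff}. By duality,
\[
\dist(z,\spn L'_B)\le2\delta^{-1/2}\dist(z,\spn L')\qquad\text{for all }z\in\R^B .
\]
Thus $L_B/L'_B$ is the image of $L/L'$ under a linear map of norm at most $2\delta^{-1/2}$, and $\kappa(L_B/L'_B)\le4$. Since $\kappa(L'_B)\le4$, we obtain $\kappa(L_B)\le4$. The vectors $\lambda^f$ of $L'$ also serve for $L$, so $B$ is a $2$-base of $L$.

This holds with probability at least $1-n^{-6}$ over $R_0,R_1$. A $\delta$-sample of $[n]$ can be coupled to contain $R_0\cup R_1$, which completes the proof.
\end{proof}

\subsection{Rounding to binary points}

We call an integer lattice \emph{robust} if it has $8$-bases $B_1,\dots,B_K$ such that each coordinate lies in at most two of them.

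\begin{theorem}[Rounding]\label{thm:round}
Let $\Lambda$ be robust with support $E$. Let $z\in\Z^E$ and $m\in[\frac18,\frac78]^E$ satisfy $m-z\in\spn\Lambda$. Then there is a random vector $a\in(z+\Lambda)\cap\{0,1\}^E$ such that
\[
\E\,e^{\ip{u}{a-m}}\le(1+n^{-8})\,e^{\|u\|^2}\qquad\text{for all }u\in\R^E .
\]
\end{theorem}

For the rest of this subsection, fix $\Lambda$ and let $V=\Lambda^\perp\subseteq\R^E$. Define
\[
\Gamma=\{\gamma\in(\R/\Z)^E:\ip\gamma\lambda=0\bmod1\text{ for all }\lambda\in\Lambda\}=(\Lambda^*+V)/\Z^E .
\]
This compact group is locally isomorphic to $V$, so its Haar probability measure is locally a fixed multiple of Lebesgue measure on $V$. Let $\tn x$ be the distance from $x$ to the nearest integer, and put
\[
q_D(\gamma)=\sum_{f\in D}\tn{\gamma_f}^2,\qquad q=q_E,\qquad \Gamma_\tau=\{\gamma\in\Gamma:q(\gamma)\le\tau\},\qquad \tau_0=K/\ell .
\]
We give $\Gamma$ the metric $\Delta(\gamma,\gamma')=\min\{\|v\|_\infty:v\in V,\ \gamma-\gamma'=v\bmod1\}$, with value $\infty$ if there is no such $v$.

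\subsubsection{Covering and sampling}

\begin{lemma}\label{lem:net}
\begin{compactenum}[(a)]
\item Every $v\in V$ satisfies $\|v\|_\infty^2\le128\|v\|^2/K$.
\item Every $\gamma\in\Gamma_{\tau_0}$ satisfies $\Delta(\gamma,0)\le1/8$.
\item For $\tau\ge\tau_0$ and $0<\eta\le1$, the set $\Gamma_\tau$ contains an $\eta$-net for $\Delta$ of size at most $\exp(\ell^3\tau/(K\eta^2))$.
\end{compactenum}
\end{lemma}
\begin{proof}
Some base $B$ has $\|v_B\|^2\le2\|v\|^2/K$, so (a) follows from Lemma~\ref{lem:base}(b).

For $\gamma\in\Gamma_\tau$, choose one of the $K$ bases with $q_B(\gamma)\le2\tau/K$. Lift $\gamma_B$ to $[-\frac12,\frac12]^B$ and write the lift as $w+y$, where $w\in(\Lambda_B)^*$ and $y\perp\Lambda_B$. Both parts have squared length at most $2\tau/K$. The vectors $\lambda^f$ show that an element of $\Gamma$ is determined by its restriction to $B$.

If $\tau=\tau_0$, then $\|w\|\le\sqrt{2/\ell}<1/16$, so $w=0$. Hence $\gamma=\hat y\bmod1$ with $\|\hat y\|_\infty\le8\sqrt{2/\ell}$, which gives (b).

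For (c), consider a subset of $\Gamma_\tau$ with pairwise distances greater than $\eta$. By \eqref{eq:rm}, there are at most $2Ke^{O(\ell^2\tau/K)}$ pairs $(B,w)$. Two points with the same pair differ by $\hat y-\hat y'$. By the dual Sudakov inequality, each pair therefore accounts for at most $2e^{O(\ell\tau/(K\eta^2))}$ points. Since $\ln(4K)\le\ell^2\tau/K$, the subset obeys the stated bound. A maximal such subset is an $\eta$-net.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\xi\in[-1,1]^E$ be random, with $\E e^{\ip u\xi}\le2e^{\|u\|^2}$ for all $u$. With probability at least $1-n^{-10}$,
\[
\Big|\sum_f\xi_f\tn{\gamma_f}^2\Big|\le\ell^{-4}q(\gamma)\qquad\text{for all }\gamma\in\Gamma\text{ with }q(\gamma)\ge\tau_0 .
\]
\end{lemma}
\begin{proof}
The hypothesis gives $\Pr[|\ip u\xi|>t\|u\|]\le4e^{-t^2/4}$. Write $g(\gamma)=(\tn{\gamma_f}^2)_f$ and $J=\lceil\log_2n^2\rceil$. Fix $\tau=2^i\tau_0\le n^2$ with $i\ge1$. For $0\le j\le J$, take the $2^{-j}$-net of $\Gamma_\tau$ from Lemma~\ref{lem:net}. Given $\gamma\in\Gamma_\tau$, let $\gamma^{(j)}$ be a nearest point of this net, and let $\gamma^{(-1)}=0$. Then
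\[
\|g(\gamma^{(j)})-g(\gamma^{(j-1)})\|\le6\cdot2^{-j}\sqrt\tau,\qquad \|g(\gamma)-g(\gamma^{(J)})\|_1\le1 .
\]
At level $j$, there are at most $\exp(2\cdot4^j\ell^3\tau/K)$ possible differences. Apply the tail bound to each with $t^2=12\cdot4^j\ell^3\tau/K$. The failure probability is at most $4e^{-\ell^2}$ for each of the $O(\ell^2)$ pairs $(j,\tau)$. If no failure occurs, summing over $j$ gives
\[
|\ip{\xi}{g(\gamma)}|\le1+O(\ell^{5/2}\tau/\sqrt K)\le\ell^{-4}\tau/2 .
\]
It remains to choose $\tau$ with $\tau/2\le q(\gamma)\le\tau$.
\end{proof}

\subsubsection{Sign vectors in the lattice}

Call $D\subseteq E$ \emph{$\rho$-good} if $q_D(\gamma)\ge\rho\,q(\gamma)$ for all $\gamma\in\Gamma$ with $q(\gamma)\ge\tau_0$.

\begin{lemma}\label{lem:signs}
Let $\lambda\in\Lambda$, and suppose that the set $D$ of its odd coordinates is $\ell^{-4}$-good. Let $\mathcal S$ be the set of vectors in $\lambda+2\Lambda$ that equal $\pm1$ on $D$ and $0$ elsewhere. Then $\mathcal S\neq\emptyset$, and a uniform $\xi\in\mathcal S$ satisfies $\E e^{\ip u\xi}\le(1+n^{-9})e^{\|u\|^2}$ for all $u$.
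\end{lemma}
\begin{proof}
Put $\chi(x)=\max\{|\cos\pi x|,2^{-1/2}\}$ and $\Phi(\gamma)=\prod_{f\in D}\chi(\gamma_f)$. Let $\mathcal M=\{\gamma:\Delta(\gamma,0)\le1/4\}$ and $F=\int_{\mathcal M}\Phi>0$. We first prove that
\begin{equation}\label{eq:tail}
\int_{\Gamma\setminus\mathcal M}\Phi\le n^{-10}F .
\end{equation}

\textbf{A scalar inequality.} For all real $x$ and $|y|\le1/16$,
\begin{equation}\label{eq:scalar}
\chi(x+y)\chi(x-y)\le\chi(y)^2e^{-\tn x^2}.
\end{equation}
To see this, assume $|x|\le1/2$. If $|x|+|y|\le1/4$, the left side is $\cos^2\pi y-\sin^2\pi x\le\cos^2\pi y\,\cos^2\pi x$, and $\cos^2\pi x\le e^{-x^2}$. Otherwise one factor on the left equals $2^{-1/2}$, which is less than $\cos^2(\pi/16)e^{-1/4}$.

\textbf{Covering $\Gamma\setminus\mathcal M$ by pieces.} Let $J=\lceil\log_2n^2\rceil$ and $\eta=1/(16J)$. For $0\le j\le J$, define
\[
t_j(\gamma)=\min\{q(\gamma'):\Delta(\gamma,\gamma')\le j\eta\}.
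\]
If $\gamma\notin\mathcal M$, Lemma~\ref{lem:net}(b) gives $n^2\ge t_0(\gamma)\ge\dots\ge t_J(\gamma)>\tau_0$. So $t_j(\gamma)\le2t_{j+1}(\gamma)$ for some $j<J$. Choose $\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots\}$ with $\tau\le t_{j+1}(\gamma)<2\tau$. Then $\gamma$ is within distance $(j+1)\eta$ of a point $\gamma^0$ in the $\eta$-net of $\Gamma_{4\tau}$. Hence $\Gamma\setminus\mathcal M$ is covered by the sets $\gamma^0+P$, one for each triple $(j,\tau,\gamma^0)$, where
\[
P=\{v\in V:\|v\|_\infty\le(j+1)\eta,\ t_{j+1}(\gamma^0+v)\ge\tau\}.
\]

\textbf{Bounding one piece.} For $v,v'\in P$, put $y=(v-v')/2$ and $x=\gamma^0+(v+v')/2$. We have $\|y\|_\infty\le(j+1)\eta\le1/16$ and $x=(\gamma^0+v)-y$. The definition of $t_{j+1}$ gives $q(x)\ge\tau$, so $q_D(x)\ge\ell^{-4}\tau$. By \eqref{eq:scalar},
\[
\Phi(\gamma^0+v)\,\Phi(\gamma^0+v')\le\Phi(y)^2e^{-\tau/\ell^4}.
\]
The Pr\'ekopa–Leindler inequality on $V$ now gives $\int_{\gamma^0+P}\Phi\le e^{-\tau/(2\ell^4)}F$. For each $\tau$, there are at most $J\exp(O(\ell^5\tau/K))$ pieces. Summing over $\tau$, with $K\ge\ell^{14}$ and $\tau_0\ge\ell^{13}$, proves \eqref{eq:tail}.

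\textbf{Fourier inversion.} An integer vector $\zeta$ satisfies $\mathbf 1[\zeta\in\Lambda]=\int_\Gamma e^{2\pi i\ip\gamma\zeta}d\gamma$. Taking $\zeta=(\xi-\lambda)/2$ and summing over sign vectors on $D$ gives
\[
2^{-|D|}\sum_{\xi\in\mathcal S}e^{\ip u\xi}=\int_\Gamma e^{-\pi i\ip\gamma\lambda}\prod_{f\in D}\cosh(u_f+\pi i\gamma_f)\,d\gamma .
\]
The integrand does not depend on the real representative of $\gamma$. Its modulus is at most $\Phi(\gamma)e^{\|u\|^2}$, because
\[
|\cosh(t+\pi ix)|^2=\cos^2\pi x+\sinh^2t\le\chi(x)^2\cosh2t\le\chi(x)^2e^{2t^2}.
\]
So the integral is at most $(1+n^{-10})Fe^{\|u\|^2}$. On $\mathcal M$, choose the representative $v\in V$ with $\|v\|_\infty\le1/4$. Then $\ip v\lambda=0$, and at $u=0$ the integrand equals $\Phi$. By \eqref{eq:tail}, $2^{-|D|}|\mathcal S|\ge(1-n^{-10})F>0$. Dividing the two bounds completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:round}}

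\textbf{A good parity pattern.} Lemma~\ref{lem:chain}, applied to independent uniform signs, gives $Q\subseteq E$ such that both $Q$ and $E\setminus Q$ are $\rho_0$-good, where $\rho_0=(1-\ell^{-4})/2$.

No nonzero $\gamma\in\Gamma$ vanishes on $Q$. Such a $\gamma$ would have $q(\gamma)<\tau_0$, so by Lemma~\ref{lem:net}(b) it would be represented by a nonzero $v\in V$ with $v_Q=0$. Rescale $v$ so that $\|v\|_\infty=1/2$. Lemma~\ref{lem:net}(a) gives $q(v)\ge K/512\ge\tau_0$, although $q_Q(v)=0$. This contradicts the goodness of $Q$.

The subgroup $\Lambda+\Z^Q$ thus has trivial annihilator, so it equals $\Z^E$. In particular, some $\lambda^0\in\Lambda$ equals $1$ on $E\setminus Q$. Its set of odd coordinates is $\rho_0$-good.

\textbf{Rounding to a grid.} Let $h_0$ be the power of $2$ in $[\ell^{-3},2\ell^{-3})$, and let $s=2h_0\ell^2\le4/\ell$. Sample $x_0\in z+h_0(\lambda^0+2\Lambda)$ with probability proportional to $e^{-\pi\|x_0-m\|^2/s^2}$. We have $\kappa(\Lambda)\le16$. By Poisson summation and \eqref{eq:rm}, as in \cite{mr}, the normalizing sum is a fixed constant times $1\pm n^{-10}$ for every center in $z+\spn\Lambda$. Projecting $u$ onto $\spn\Lambda$ and completing the square gives
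\[
\E\,e^{\ip u{x_0-m}}\le(1+n^{-9})\,e^{s^2\|u\|^2/(4\pi)} .
\]
In particular, $x_0\in[0,1]^E$ except with probability $4n^2e^{-\pi/(64s^2)}\le n^{-10}$.

\textbf{Removing one binary digit at a time.} Let $h_j=2^jh_0\le1/2$. Suppose that $x_j\in(z+h_j\Lambda)\cap[0,1]^E$, and that the set $D_j$ where $x_j/h_j$ is odd is $\rho_j$-good with $\rho_j\ge\ell^{-4}$. Since $z/h_j$ is even, Lemma~\ref{lem:signs} applies to $\lambda=(x_j-z)/h_j$. Sample $\xi$ from that lemma and set $x_{j+1}=x_j+h_j\xi$. Then $x_{j+1}\in z+h_{j+1}\Lambda$. Only odd multiples of $h_j$ have moved, each by $h_j$, so $x_{j+1}\in[0,1]^E$. If $h_{j+1}=1$, output $a=x_{j+1}$.

Otherwise, for each $f\in D_j$, exactly one value $\epsilon_f\in\{\pm1\}$ of $\xi_f$ puts $f$ in $D_{j+1}$, and this value is determined by $x_j$. Hence
\[
q_{D_{j+1}}(\gamma)\ge\tfrac12q_{D_j}(\gamma)+\tfrac12\sum_{f\in D_j}\epsilon_f\xi_f\tn{\gamma_f}^2 .
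\]
By Lemma~\ref{lem:chain}, except with probability $n^{-10}$, the set $D_{j+1}$ is $\rho_{j+1}$-good with $\rho_{j+1}=(\rho_j-\ell^{-4})/2$. As long as $h_j\le1/2$, this recursion gives $\rho_j\ge2^{-j-1}-\ell^{-4}\ge h_0-\ell^{-4}\ge\ell^{-4}$, so the process can continue.

There are $O(\log\ell)$ steps. Stop the process if an exceptional event occurs, and multiply the conditional bounds on the moment generating functions. The coefficient of $\|u\|^2$ is at most $s^2/(4\pi)+\sum_jh_j^2\le1$. After conditioning on the absence of exceptional events, the prefactor is $1+O(n^{-9}\log\ell)\le1+n^{-8}$. \qed

\subsection{Proof of Theorem~\ref{thm:diag}}

Fix an algorithm that makes at most $k=\lfloor n/\ell^{34}\rfloor$ queries, and pad it to make exactly $k$. Let $I=\{(i,j):1\le j<i\le n\}$, and identify $\R^I$ with the strictly lower triangular matrices.

\textbf{The lattices.} Given the first $t$ queries, let $\Lambda_t\subseteq\Z^I$ be the sum of all products $L\otimes L'$ supported in $I$, where $L,L'\subseteq\Z^n$ are $n^{-5}$-spread and orthogonal to these queries. Let $E_t=\supp\Lambda_t$. Adding an element of $\Lambda_t$ to a matrix does not change its first $t$ answers. The lattices decrease with $t$. Also $\Lambda_0=\Z^I$, because every set is a $2$-base of $\Z e_i$.

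Each $\Lambda_t$ is robust. Indeed, at most $n^2$ of the products generate a sublattice of finite index. Color $[n]$ uniformly at random with $K$ colors. Since $2n^2K\cdot n^{-5}<1$, there is a coloring in which every color class is a $2$-base of every factor of these products. By Lemma~\ref{lem:base}(c,d), the corresponding $K$ crosses are $8$-bases of $\Lambda_t$. Each entry lies in at most two of them.

Let $P_t$ be the orthogonal projection of $\R^I$ onto $\Lambda_t^\perp$. Lemma~\ref{lem:net}(a) gives
\begin{equation}\label{eq:leverage}
\|P_te_f\|^2\le128/K\qquad\text{for }f\in E_t .
\end{equation}

\textbf{The adversary.} The adversary maintains $a_t\in\{0,1\}^I$, starting from an arbitrary $a_0$, and the center
\[
m_t=\tfrac12\mathbf 1+P_t\big(a_t-\tfrac12\mathbf 1\big).
\]
Thus $m_t-a_t\in\spn\Lambda_t$, and the two vectors agree outside $E_t$. Call time $t$ \emph{safe} if $m_t$ takes values in $[\frac14,\frac34]$ on $E_t$. Time $0$ is safe, since $P_0=0$.

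Suppose that time $t-1$ is safe. The earlier answers determine query $t$, and hence $\Lambda_t$ and $P_t$. The adversary then applies Theorem~\ref{thm:round} on $E_{t-1}$, with center $m_{t-1}$, to sample a binary $a_t\in a_{t-1}+\Lambda_{t-1}$. It answers query $t$ according to $\mathrm{Id}+a_t$. This matrix is consistent with all earlier answers. The process stops at the first unsafe time.

\textbf{All times are safe with positive probability.} The ranges of the projections increase, and $a_t-m_{t-1}\in\spn\Lambda_{t-1}$. Therefore
\[
m_t-m_{t-1}=(P_t-P_{t-1})(a_t-m_{t-1}),\qquad
\|(P_t-P_{t-1})e_f\|^2=\|P_te_f\|^2-\|P_{t-1}e_f\|^2 .
\]
For $f\in I$ and $\omega=\pm\ell^2$, define
\[
\Xi_t=\exp\Big(\omega\big((m_t)_f-\tfrac12\big)-\omega^2\|P_te_f\|^2\Big),
\]
and keep it constant once the process stops. The vector $u=\omega(P_t-P_{t-1})e_f$ is fixed before $a_t$ is sampled. Theorem~\ref{thm:round} thus gives $\E\,\Xi_t\le(1+n^{-8})^t\le2$.

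By \eqref{eq:leverage}, an unsafe time has $\Xi_t\ge e^{\ell^2/4-1}$ for some $f$ and $\omega$. Markov's inequality and a union bound show that this happens with probability at most $4n^3e^{1-\ell^2/4}<1$. Fix an outcome in which all times up to $k$ are safe. The matrix $A=\mathrm{Id}+a_k$ is a positive instance consistent with all answers.

\textbf{Choosing a diagonal entry.} Let $\mathcal F$ be the family of nonzero $n^{-6}$-spread lattices orthogonal to all $k$ queries. Fewer than $2k\ell^5K^2$ indices fail to be the smallest support element of a member of $\mathcal F$. Otherwise, Lemma~\ref{lem:spread} would give a member supported on these indices alone. The same holds for largest support elements. Since $4k\ell^5K^2\le n$, there are $L,L'\in\mathcal F$ and an index $i$ with
\[
\min\supp L=i=\max\supp L' .
\]

Let $L^\circ=\{u\in L:u_i=0\}$, and define $L'^\circ$ likewise. A $2$-base of $L$ that avoids $i$ is a $2$-base of $L^\circ$. A $\delta$-sample with $i$ removed is such a base with probability at least $1-2n^{-6}$. So $L^\circ$ is $n^{-5}$-spread, and so is $L'^\circ$. It follows that
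\begin{equation}\label{eq:contain}
L^\circ\otimes L'+L\otimes L'^\circ\subseteq\Lambda_k .
\end{equation}

A random coloring shows that $L$ has $K$ disjoint $2$-bases, at least $K-1$ of which avoid $i$. Any one of these supplies $u\in L$ with $u_i=1$. Each such base $B$ also supplies a vector of $\spn L$ that is supported on $B+i$, has $i$-th entry $1$, and has length at most $2$. Averaging these vectors gives $\bar u\in\spn L$ with $\bar u_i=1$ and $|\bar u_j|\le2/(K-1)$ for $j\ne i$. Choose $v\in L'$ and $\bar v\in\spn L'$ in the same way.

\textbf{The negative instance.} Write
\[
uv^\top=e_ie_i^\top+y,\qquad \bar u\bar v^\top=e_ie_i^\top+\bar y .
\]
Then $y\in\Z^I$, $\bar y\in\R^I$ and $\|\bar y\|_\infty\le1/8$. By \eqref{eq:contain},
\[
y-\bar y=(u-\bar u)v^\top+\bar u(v-\bar v)^\top\in\spn\Lambda_k .
\]
Set $z=a_k-y$ and $m=m_k-\bar y$, so that $m-z\in\spn\Lambda_k$. Outside $E_k$, each integer $y_f$ equals $\bar y_f$ and is therefore zero. So $z$ is binary there. On $E_k$, the vector $m$ takes values in $[\frac18,\frac78]$. Theorem~\ref{thm:round} now gives a binary $a'\in z+\Lambda_k$.

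The matrix $A'=\mathrm{Id}-e_ie_i^\top+a'$ is binary and lower triangular, with $A'_{ii}=0$. Moreover $A'-A\in-uv^\top+\Lambda_k$, so $A'$ and $A$ give the same answers to all $k$ queries. The algorithm errs on one of them. \qed

\subsection{Proof of Theorem~\ref{thm:graphs}}

Let $A$ be an instance of the diagonal problem of order $n$. We build graphs with $2n$ or $2n+2$ nodes, which include $r_1,\dots,r_n$ and $c_1,\dots,c_n$. The only edges that depend on $A$ join $r_i$ to $c_j$ when $A_{ij}=1$, and they all have the same weight. A query to the graph can therefore be answered with two queries to $A$. By Theorem~\ref{thm:diag} and Lemma~\ref{lem:reduction}, it suffices to show that each output decides the diagonal problem.

\textbf{(i)} Direct these edges from $r_i$ to $c_j$. Add $c_j\to r_{j+1}$ for $j<n$, and an edge from every other node to $r_1$. If the diagonal is all ones, the path $r_1,c_1,r_2,\dots,c_n$ visits every node, and the graph is strongly connected. If $A_{ii}=0$, no edge leaves $\{r_1,\dots,r_i,c_1,\dots,c_{i-1}\}$, so $r_1$ does not reach $c_n$.

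\textbf{(ii)} Take the edges to be undirected and add nothing. Since $A$ is triangular, the only possible perfect matching joins each $r_i$ to $c_i$. If $c_1,\dots,c_n$ are numbered in increasing order, then $r_i$ has $c_i$ as its largest neighbor exactly when $A_{ii}=1$.

For the remaining tasks, add a source $s$ and a node $c_0$ adjacent to every $r_i$. Let $j(i)$ be the largest $j\ge0$ such that $r_i$ is adjacent to $c_j$. Then $j(i)=i$ exactly when $A_{ii}=1$.

\textbf{(iii)} For BFS, join $s$ to every $c_j$, and number the nodes so that they are scanned in the order $c_n,\dots,c_0$. The parent of $r_i$ is then $c_{j(i)}$. For DFS, add instead the path $s,c_0,c_1,\dots,c_n$, and number its nodes before all $r_i$. The search first follows the whole path. While backtracking, it discovers $r_i$ from $c_{j(i)}$.

\textbf{(iv)} Join $s$ to $c_j$ with weight $n+1-j$, and give all other edges weight $n$. A path from $s$ to $r_i$ with more than two edges has length greater than $3n$. The distance from $s$ to $r_i$ is therefore $2n+1-j(i)$. \qed

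\end{document}
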